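# The price of a mistake bound in online learning under a finite hypothesis class

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner can follow Consistent, Halving or SOA until every hypothesis has erred, and then switch to a low-regret algorithm. This keeps the mistake bound on realizable sequences but adds that bound to the regret. We ask how much of the addition is necessary when regret is compared with its exact minimax value.

We characterize the trade-off for every finite class, up to an error that vanishes as the horizon grows. For Littlestone dimension $d$, the mistake bound $d$ costs exactly $d$ extra regret in the worst case. Allowing one more expected mistake lowers the cost to $(1+o(1))\sqrt{2d\ln d}$. The smallest overhead attainable in both bounds at once is $(1+o(1))\sqrt{d/\pi}$. An explicit algorithm is within $3/2$ of the whole worst-case frontier. For $n$ hypotheses, Halving's bound $\log_2 n$ costs only $\Theta(n^{-0.2938\ldots}(\log n)^{-0.2337\ldots})$.

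**Index Terms:** Online learning, Mistake bound, Minimax regret, Halving, SOA, Finite hypothesis class

## I. Introduction

### A. Online Learning

In each of $T$ rounds, a learner sees a point, predicts its binary label, and is then shown the label. If some hypothesis in a known class explains all the labels, the number of mistakes can be bounded independently of $T$. Otherwise the learner can only hope to stay close to the best hypothesis.

A learner rarely knows which case it faces. Sharma and Murthy [1] therefore run a realizable-case algorithm first and hand over to Weighted Majority when no consistent hypothesis remains. Their regret bounds carry an additive term of the size of the mistake bound, and they suggest that improvement may be possible. This paper determines how small that term can be.

### B. Basic Settings and Terminologies

**(i) Hypothesis class.** The class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ is finite. Write $n=|\mathcal H|$, $D=\log_2 n$ and $d=\mathrm{Ldim}(\mathcal H)$. By merging points that no hypothesis distinguishes, we take $\mathcal X$ finite. The class of *$n$ experts* consists of the coordinate functions on $\{0,1\}^n$.

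**(ii) Loss.** A learner knows $\mathcal H$ and $T$. It outputs the probability $p$ of predicting $1$ and loses $|p-y|$. Thus all mistake counts are expectations, including those on realizable sequences.

For a sequence $s$ of $|s|\le T$ examples, $L_A(s)$ is the total loss of $A$, and $L^*(s)=\min_{h\in\mathcal H}L_h(s)$. The sequence is *realizable* if $L^*(s)=0$. We write $\|s\|$ for the number of labels equal to $1$, and use the same notation for binary words.

**(iii) Price.** The minimax regret is $R_T=\min_A\max_s\,(L_A(s)-L^*(s))$. A pair $(M,P)$ is *achievable* if one learner satisfies
$$L_A(s)\le M\ \text{ for realizable } s,\qquad L_A(s)\le L^*(s)+R_T+P\ \text{ for all } s.$$
We call $P$ the *price*. Necessarily $P\ge0$.

**(iv) Coins.** In a sequence of fair bits, $Y_\ell$ is the number of ones among the first $\ell$ bits, and $N_r$ is the number of ones before the $r$-th zero, with $N_0=0$. The variable $N_r$ is a sum of $r$ independent geometric variables of mean $1$ and variance $2$. Put
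$$F(r,k)=\mathbb E(N_r-k)^+,\qquad \psi(z)=\mathbb E(\mathcal N-z)^+,$$
where $\mathcal N$ is standard normal. Extend $F$ to real $r\ge0$ by linear interpolation. The function $\psi$ is strictly decreasing, and $\psi(-z)=\psi(z)+z$.

**(v) Trees.** A *tree* is a binary tree of depth at most $T$ in which each internal node carries a point and has one child for each label. Following fair random labels to a leaf gives a random sequence $s$. For every learner,
$$\mathbb E L_A(s)=\tfrac12\mathbb E|s|. \tag{1}$$
Each hypothesis agrees with exactly one leaf, so at most $n$ leaves are realizable. Since $u2^{-u}\le1$, any set of at most $n$ leaves or words satisfies
$$\sum_c 2^{-|c|}(|c|-D)^+\le1. \tag{2}$$

The next lemma is a form of the backward induction of Cover [4], also used in [5], [7] and [8].

**Lemma 1.** *Let $f$ be nondecreasing. Some learner satisfies $L_A(s)\le f(L^*(s))$ for all $s$ if and only if $\mathbb E[|s|/2-f(L^*(s))]\le0$ on every tree.*

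*Proof.* Necessity follows from (1). For sufficiency, let $G(s)$ be the maximum of $\mathbb E[|s'|/2-f(L^*(ss'))]$ over trees of depth at most $T-|s|$, where $s'$ is the random leaf. Then $G(\emptyset)\le0$ and $G(s)\ge-f(L^*(s))$.

Given the next point $x$, let $s_y$ be $s$ followed by $(x,y)$, and put $e_y=G(s)-G(s_y)$. Monotonicity of $f$ gives $e_y\ge0$. Joining two trees at a root $x$ gives $e_0+e_1\ge1$. These inequalities imply that
$$p=\min\{1,e_0\}\quad\text{satisfies}\quad |p-y|\le e_y\quad(y=0,1). \tag{3}$$
With this prediction, $L_A+G$ never increases. ∎

In particular, $R_T$ is the maximum of $\mathbb E[|s|/2-L^*(s)]$ over trees. The quantity inside is a maximum of martingales, so a complete tree of depth $T$ attains $R_T$.

## II. Existing methodologies

### A. Finite hypothesis class and realizable case

Consistent, Halving and SOA have mistake bounds $n-1$, $D$ and $d$. The optimal deterministic mistake bound is exactly $d$ [2]. Filmus, Hanneke, Mehalel and Moran [8] identify the optimal randomized bound as the randomized Littlestone dimension $\mathrm{RL}(\mathcal H)\in[d/2,d]$. For $n$ experts it is $D/2+O(1)$.

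### B. Finite hypothesis class and unrealizable case

Weighted Majority [3], suitably tuned, gives $R_T\le\sqrt{T\ln n/2}$ [6, Theorem 2.2]. For $T\ge d$, the order of $R_T$ is $\sqrt{dT}$ [9]. No explicit formula is known in general. We compare with $R_T$ itself because the slack in an upper bound would hide any constant price.

### C. Both cases at once

The switching method of [1] achieves $(r,r)$ from any learner with mistake bound $r$, provided it switches to a fresh minimax learner. Up to the switch, the learner loses at most $r+1$ and every hypothesis loses at least $1$.

The adaptive learner of [8] is nearly optimal for every value of $L^*$, but its overhead bound grows with $L^*$. Constant regret to a baseline is studied in [10]–[13]. Second-order bounds of that kind can be adapted to give constant price with $d+\tilde O(\sqrt d)$ mistakes. They give neither sharp constants nor a lower bound on the price.

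The closest work is Koolen's exact frontier between the regrets to two experts at a fixed horizon [14]; see also [15]. The Gaussian curve below has the same shape as his. Random-walk potentials driven by a loss budget appear in [16], and our potentials build on these ideas. To our knowledge, the frontier between a mistake bound and the minimax regret has not been determined before.

## III. Proposed methodologies and Theoretical results

### A. Problem Statement and Objectives

Let $P^{\dim}_d(M)$ be the infimum of the prices $P$ for which $(M,P)$ is achievable at every horizon, for every finite class of dimension at most $d$. Define $P^{\rm size}_n(M)$ likewise for classes of at most $n$ hypotheses. There are three objectives:

1. Describe the achievable pairs for each class.
2. Determine $P^{\dim}_d$ and $P^{\rm size}_n$, with explicit algorithms.
3. Find how the trade-off depends on $T$.

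### B. Approach

A lower bound on the price must detect a constant added to the unknown quantity $R_T$. We do this by showing that, on short sequences, every nearly minimax learner must keep up with one fixed mixture of hypotheses.

Take a complete tree attaining $R_T$, and let $h^*$ be a best hypothesis at its random leaf. The optimal tree and the tie-breaking rule may themselves be drawn at random. Define the *reference predictor*
$$b(x)=\Pr(h^*(x)=1),$$
which may depend on $T$. For $n$ experts, we permute the coordinates at random, so that $b$ is the average of the experts.

**Lemma 2.** *If $A$ has regret at most $R_T+P$, then every sequence $s$ satisfies*
$$L_A(s)\le L_b(s)+P+|s|R_T/T.$$

*Proof.* Let $t=|s|$. Draw a leaf of the optimal tree, and independently delete a uniformly random set of $t$ of its $T$ examples. Present $s$, followed by the remaining examples in order.

Each label after $s$ is a fair bit independent of what the learner has seen. The learner's expected total loss is therefore $L_A(s)+(T-t)/2$. The hypothesis $h^*$ does not depend on the deleted set, so its expected total loss is
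$$L_b(s)+(1-t/T)(T/2-R_T).$$
The difference of these losses is at most $R_T+P$, which is the claim. ∎

Define
$$\Psi(K)=\max_{\text{trees}}\mathbb E\big[(L_b(s)-K)^+\mathbf 1\{s\text{ realizable}\}\big],\qquad \eta=\frac{2(d+1)R_T}{T}.$$
Note that $\eta\le(d+1)\sqrt{2\ln n/T}$, which tends to $0$ as $T\to\infty$.

**Theorem 3.** *For every finite class and every horizon:*

*(a) If $(M,P)$ is achievable, then $\Psi(M-P)\le P+\eta$.*

*(b) If $\Psi(M-P)\le P-\eta$, then $(M,P)$ is achievable.*

*Proof.* Put $K=M-P$. Cutting each branch of a tree at its first unrealizable node does not change the realizable leaves. On the pruned tree SOA errs at most $d+1$ times, so (1) gives $\mathbb E|s|\le2(d+1)$.

(a) Let $A$ achieve $(M,P)$, and put
$$W(s)=P+|s|R_T/T+L_b(s)-L_A(s).$$
Lemma 2 gives $W\ge0$. On realizable sequences, $W\ge L_b-K$. By (1), $\mathbb EW\le P+\eta$ on every pruned tree.

(b) Set $f(0)=\min\{M,R_T+P\}$, and $f(k)=k+R_T+P$ for $k\ge1$. A minimax learner $B$ satisfies
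$$L_B(s)-f(L^*(s))\le -P+(L_B(s)-K)^+\mathbf 1\{s\text{ realizable}\}.$$
Lemma 2 gives $L_B(s)\le L_b(s)+|s|R_T/T$. The right side therefore has mean at most $-P+\Psi(K)+\eta\le0$ on every tree. Apply (1) and Lemma 1. ∎

It follows that no class with $n\ge2$ gets a mistake bound for free. Choose a point where two hypotheses disagree, and a label on which $b$ loses at least $1/2$. Repeating this example $\lfloor2M\rfloor+2$ times shows that $P\ge4^{-M}/8-\eta$ whenever $T\ge 2M+2$.

### C. Proposed Methodologies

Both proposed algorithms modify an arbitrary baseline learner $B$, such as Weighted Majority or a minimax learner. They stake a fixed allowance of extra loss on the sequence being realizable. A potential $U$ sets the size of each bet.

> **Algorithm 1: Betting**
>
> **Input:** a baseline $B$ and a potential $U$.
>
> In each round, with history $s$:
>
> 1. Receive $x$ and the prediction $q$ of $B$. Let $s_y$ be $s$ followed by $(x,y)$.
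> 2. If $s$ is realizable, predict $p=\min\{1,\ q+U(s)-U(s_0)\}$.
> 3. Otherwise predict $p=q$.
> 4. Receive the label and pass it to $B$.

*Analysis of Betting.* Fix a real number $K$. Suppose that $U\ge0$ and that, for every realizable $s$ and every next example,
$$U(s_0)+U(s_1)\le2U(s),\qquad U(s_y)\le U(s)+|q-y|,\qquad U(s)\ge L_B(s)-K. \tag{4}$$
Then (3) applies with $e_y=|q-y|+U(s)-U(s_y)$. Up to and including the first unrealizable history, we obtain
$$L_A(s)\le L_B(s)+U(\emptyset)-U(s).$$

*Case 1: the sequence is realizable.* The last condition in (4) gives $L_A\le K+U(\emptyset)$.

*Case 2: the sequence is arbitrary.* Since $U\ge0$ and the algorithm copies $B$ once realizability fails, $L_A\le L_B+U(\emptyset)$.

With a minimax baseline, the algorithm therefore achieves $(K+U(\emptyset),\,U(\emptyset))$.

#### (i) Betting with SOA

Let $S$ be any learner with mistake bound $r\ge0$, for instance SOA with $r=d$. Use
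$$U(s)=F\big(r+1-L_S(s),\ K+1-L_B(s)\big).$$

*Analysis of Betting with SOA.* The function $F(\rho,k)$ is convex and $1$-Lipschitz in $k$, and $F(\rho,k)\ge(\rho-k)^+$. It is also nondecreasing and convex in $\rho$, because $(z+g-k)^+-(z-k)^+$ is nonnegative and nondecreasing in $z$ for each $g\ge0$. On realizable histories the first argument of $F$ is at least $1$. These facts give the last two conditions in (4).

For integers $\rho\ge1$, conditioning on the first bit and Jensen's inequality give, respectively,
$$F(\rho,k-1)+F(\rho-1,k)=2F(\rho,k),\qquad F(\rho-1,k-1)\le F(\rho,k).$$
Both extend to real $\rho\ge1$ by interpolation. If $S$ predicts $u$, the first condition in (4) reads
$$F(\rho-u,k-q)+F(\rho-1+u,k-1+q)\le2F(\rho,k).$$
The left side is convex in each of $u$ and $q$. It suffices to check $u,q\in\{0,1\}$, and these four cases are the two relations above.

The algorithm thus achieves
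$$\big(K+F(r+1,K+1),\ F(r+1,K+1)\big). \tag{5}$$

**Theorem 4.** *Let $d\ge1$.*

*(a) If $F(d+1,M-P+1)\le P$, then $(M,P)$ is achievable at every horizon for every finite class of dimension at most $d$.*

*(b) Conversely, if $(M,P)$ is achievable for all these classes and horizons, then $M\ge d$ and*
$$F(d,M-P)\le P+\min\{1,\ M-d,\ P\}.$$
*In that case Betting with SOA achieves $(M+\frac32,P+\frac32)$.*

*(c) $P^{\dim}_d(d)=d$.*

*(d) For fixed $\delta>0$ and $z\in\mathbb R$, as $d\to\infty$,*
$$P^{\dim}_d(d+\delta)\sim\sqrt{2d\ln d},\qquad P^{\dim}_d\big(d+\sqrt{2d}\,\psi(z)\big)\sim\sqrt{2d}\,\psi(-z).$$

*Proof.* Put $K=M-P$. Part (a) follows from (5).

(b) Fix an integer $\ell$ and take $m>\ell+d+1$. The domain consists of $m$ disjoint blocks of $m$ points. A hypothesis is the indicator of one block with at most $d-1$ points removed.

This class has dimension at most $d$. A learner can predict $0$ until the first label $1$ reveals the block, and afterwards err only once at each removed point.

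Let $A$ achieve $(M,P)$ at a horizon $T>\ell$. Some block is the block of $h^*$ with probability at most $1/m$, so $b\le1/m$ on it. By Lemma 2, every sequence of at most $\ell+1$ examples from this block satisfies
$$W(s):=\|s\|+P+\zeta-L_A(s)\ge0,\qquad \zeta=(\ell+1)\Big(\frac1m+\frac{R_T}T\Big).$$
Present a point of this block first, and let $p$ be the prediction of $A$. Below, $o(1)$ refers to $\ell\to\infty$ and does not depend on $m$, $T$ or $A$.

*The first label is $0$.* Then $W\ge0$ gives $p\le P+\zeta$. Continue with fair labels. Present one point from each new block until a $1$ appears, and then new points of that block until $d-1$ further zeros appear. Stop after $\ell$ such rounds in any case.

Every resulting sequence is realizable. Without truncation, the continuation has mean length $2d$. Hence $M\ge p+d-o(1)$. This proves $M\ge d$ and
$$p\le\min\{1,\ M-d+o(1),\ P+\zeta\}. \tag{6}$$

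*The first label is $1$.* Then $W=P+\zeta+p$. Present new points of the same block with fair labels, so that $W$ is a martingale. Let $Z$ count the ones in this continuation.

Declare *success* as soon as the continuation contains exactly $d-1$ zeros and $Z\ge K$. Declare *failure* if the $d$-th zero comes first. Stop at either event, or after $\ell$ rounds.

At success the sequence is realizable, so $W\ge Z+1-K$. Define $N_d$ from the same bits, continued indefinitely. At success the conditional mean of $(N_d-K)^+$ is exactly $Z+1-K$. At failure $N_d<K$. Optional stopping and monotone convergence now give
$$P+\zeta+p\ge F(d,K)-o(1). \tag{7}$$

Combine (6) and (7), and let $T\to\infty$, then $m\to\infty$, then $\ell\to\infty$. This proves the inequality. The last assertion follows from (5), since
$$F(d+1,K+1)\le F(d,K)+\mathbb E(N_1-1)^+\le P+\tfrac32.$$

(c) Write $M=d+\delta$, so that $P=\delta+d-K$. Using $u^+=u+(-u)^+$, parts (a) and (b) give
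$$\text{sufficient: }\ \mathbb E(K+1-N_{d+1})^+\le\delta,\qquad \text{necessary: }\ \mathbb E(K-N_d)^+\le\delta+\min\{1,\delta\}. \tag{8}$$
If $\delta=0$, then $\Pr(N_d=0)>0$ forces $K\le0$, that is, $P\ge d$. Switching achieves $(d,d)$.

(d) Put $\sigma=\sqrt{2d}$ and $K=d-v\sigma$, so that $P=\delta+v\sigma$. For fixed $v$, both expectations in (8) equal $\sigma(\psi(v)+o(1))$, by the central limit theorem and uniform integrability. When $\delta=\sigma\psi(z)$, the threshold is therefore $v=z+o(1)$. This gives $P\sim\sigma\psi(-z)$.

For fixed $\delta$, take $v=c\sqrt{\ln d}$ with $c>0$. We claim that both expectations in (8) are $d^{(1-c^2)/2+o(1)}$. It is enough to treat $N_d$, as the other case is identical.

For the upper estimate, use $u^+\le e^{\lambda u}/\lambda$ with $\lambda=v/\sigma$, together with
$$\ln\mathbb Ee^{\lambda(d-N_d)}=d\lambda^2+O(d\lambda^3).$$
For the lower estimate, the expectation is at least $\sigma\Pr(N_d\le d-(v+1)\sigma)$. Cramér's theorem [17, XVI.7] states that standardized sums of $d$ i.i.d. variables with an exponential moment have tails asymptotic to the normal tail at deviations $o(d^{1/6})$. This proves the claim.

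For large $d$, the sufficient condition thus holds when $c>1$, and the necessary condition fails when $c<1$. ∎

At $z=0$ both overheads are asymptotic to $\sqrt{d/\pi}$. The curve also addresses the motivating situation of [1], in which realizability is likely. If the two overheads are weighted by $\rho$ and $1-\rho$, differentiation shows that the best point on the curve has $\Pr(\mathcal N\le z)=\rho$.

#### (ii) Betting with Halving

Like Halving, this version counts consistent hypotheses. Define
$$C(v,k)=\sup_Q\sum_{c\in Q}2^{-|c|}(\|c\|-k)^+,$$
where $Q$ ranges over prefix-free sets of at most $v$ binary words. Let $v(s)$ be the number of hypotheses consistent with $s$, and use
$$U(s)=C\big(v(s),\,K-L_B(s)\big).$$

*Analysis of Betting with Halving.* The function $C$ is nondecreasing in $v$ and convex in $k$. It is $1$-Lipschitz in $k$ by Kraft's inequality. For $v\ge1$, the empty word gives $C(v,k)\ge-k$. To verify (4), it remains to show that
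$$C(v_0,k-q)+C(v_1,k-1+q)\le2C(v_0+v_1,k).$$
By convexity we may take $q\in\{0,1\}$. Prefix the words of the first set by $q$ and those of the second by $1-q$, and take the union. The algorithm thus achieves
$$\big(K+C(n,K),\ C(n,K)\big). \tag{9}$$

For lower bounds we use $n$ experts. Given a set $Q$ of at most $n$ words of length $\ell$, assign a different expert to each word. In the *tree of $Q$*, which is complete of depth $\ell$, an expert predicts the next letter of its word as long as that word agrees with the past labels. All other predictions are $0$.

Each leaf $c\in Q$ is realizable. When $c_t=1$, the only correct experts are those whose words share their first $t$ letters with $c$. Hence, with $c'$ uniform on $Q$,
$$L_b(c)\ge\|c\|-\sum_{t=1}^{\ell}\Pr(c'_1\cdots c'_t=c_1\cdots c_t). \tag{10}$$

**Theorem 5.**

*(a) For fixed $z\in\mathbb R$, as $n\to\infty$,*
$$P_n^{\rm size}\big(\tfrac12D+\tfrac12\sqrt D\,\psi(z)\big)\sim\tfrac12\sqrt D\,\psi(-z).$$

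*(b) Fix $a>1/2$, and let $\gamma\in(0,a)$ solve*
$$(a+\gamma)\log_2(a+\gamma)-a\log_2a-\gamma\log_2\gamma=1.$$
*Put $\alpha=a+\gamma-1>0$ and $\beta=1/(2\log_2(1+a/\gamma))$. Then, as $n\to\infty$,*
$$P_n^{\rm size}(aD)=\Theta(n^{-\alpha}D^{-\beta}).$$

*(c) For $n\ge2$, we have $2^{-n-2}\le P_n^{\rm size}(n-1)\le n2^{1-n}$.*

*Proof.* All upper bounds use (9). All lower bounds use Theorem 3(a) for $n$ experts, with $T\to\infty$.

(a) If a word $c$ is a prefix of a fair bit sequence, then $\|c\|\le Y_{\lceil D\rceil}+(|c|-D)^+$. By (2),
$$C(n,K)\le\mathbb E(Y_{\lceil D\rceil}-K)^++1. \tag{11}$$
Applying (10) to all words of length $\lfloor D\rfloor$ gives
$$\Psi(K)\ge\mathbb E(Y_{\lfloor D\rfloor}-K)^+-1.$$
With $M=D/2+\delta$ and $K=M-P$, the necessary and the sufficient condition both take the form $\mathbb E(K-Y_{\lfloor D\rfloor})^+\le\delta+O(1)$. Conclude as in Theorem 4(d), with $\sigma=\sqrt D/2$.

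(b) The left side of the equation for $\gamma$ increases from $0$ to $2a$ on $[0,a]$, and it is less than $a+\gamma$ when $\gamma<a$. So $\gamma$ exists and $\alpha>0$.

For an integer $w=aD+O(1)$, let $J(w)$ be the largest $j$ with $\binom{w+j}{j}\le n$. For $j=\gamma D+u$ with $u=O(\log D)$, Stirling's formula gives
$$\log_2\binom{w+j}{j}=D+u\log_2(1+a/\gamma)-\tfrac12\log_2D+O(1).$$
Thus $J(w)=\gamma D+\beta\log_2D+O(1)$, and
$$\binom{w+J(w)}{w}=\Theta(n),\qquad n2^{-w-J(w)}=\Theta(n^{-\alpha}D^{-\beta}). \tag{12}$$

*Upper bound.* Take $K=\lfloor aD\rfloor-1$ and $J=J(K)$. A word with at least $J$ zeros contributes at most $2^{-K-J}$ to $C(n,K)$. A prefix of the bit sequence with fewer than $J$ zeros has at most $N_J$ ones. Hence
$$C(n,K)\le n2^{-K-J}+F(J,K).$$
We have $\Pr(N_J=K)=\binom{K+J-1}{K}2^{-K-J}\le n2^{-K-J}$. For $i\ge K$,
$$\frac{\Pr(N_J=i+1)}{\Pr(N_J=i)}=\frac{i+J}{2(i+1)}\le\frac{K+J}{2K},$$
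and the right side tends to $(a+\gamma)/(2a)<1$. So $C(n,K)=O(n^{-\alpha}D^{-\beta})$. For large $n$ this is at most $1$, and then $K+C(n,K)\le aD$.

*Lower bound.* Put $\theta=\gamma/(3(a+\gamma))$, $w=\lceil aD+1/\theta\rceil+2$ and $J=J(w)$. Let $Q$ consist of all words with $w$ ones and $J$ zeros, and let $n$ be large.

After any prefix of length at most $J/2$, each next letter of a uniform word in $Q$ has probability at least $J/(2(w+J))\ge\theta$. The sum in (10) is therefore at most
$$1/\theta+(w+J)(1-\theta)^{\lfloor J/2\rfloor}\le1/\theta+1.$$
Hence $L_b(c)\ge aD+1$ for every $c\in Q$. Since $P\ge0$, we get $\Psi(aD-P)\ge|Q|2^{-w-J}$. Now apply (12).

(c) Each word contributes at most $2^{1-n}$ to $C(n,n-2)$. So $C(n,n-2)\le n2^{1-n}\le1$, which gives the upper bound.

For the lower bound, present $n+1$ times a point on which exactly one expert predicts $1$. The all-ones leaf is realizable and has probability $2^{-n-1}$. On it, $L_b-(n-1)=(n-1)/n\ge1/2$. ∎

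The lower bounds above use long horizons. The next theorem covers every horizon $T\ge D$. It shows that the conflict between the two goals reaches full size when $T$ is of order $\log^2n$.

**Theorem 6.** *For $n\ge2$ experts and $T\ge D$, let $\varepsilon$ be the least number for which $(D/2+\varepsilon,\varepsilon)$ is achievable. Then, with absolute constants,*
$$1+\varepsilon=\Theta\big(\min\{\sqrt D,\sqrt{T/D}\}\big).$$

*Proof.* See Appendix A. ∎

### Contributions

Table I compares switching with the optimal worst-case price. Switching is exactly optimal at the mistake bound of SOA, and far from optimal in the other rows.

**Table I.** Regret in excess of $R_T$.

| Mistake bound | Price of switching | Optimal price |
|---|---|---|
| $n-1$ (Consistent) | $n-1$ | $2^{-n+O(\log n)}$ |
| $\log_2n$ (Halving) | $\log_2n$ | $\Theta(n^{-0.2938\ldots}(\log n)^{-0.2337\ldots})$ |
| $D/2+\sqrt{D/(8\pi)}$ | $D/2+O(1)$ | $\sim\sqrt{D/(8\pi)}$ |
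| $d$ (SOA) | $d$ | exactly $d$ |
| $d+1$ | $d$ | $\sim\sqrt{2d\ln d}$ |
| $d+\sqrt{d/\pi}$ | $d$ | $\sim\sqrt{d/\pi}$ |

## IV. Numerical illustration

The balanced point has a closed form, so no simulation is needed. With $p_i=\Pr(N_r=i)$, we have $(i-r)p_i=2ip_i-2(i+1)p_{i+1}$. Summing over $i\ge r$ gives
$$F(r,r)=r\binom{2r}{r}4^{-r}=\sqrt{r/\pi}+O(r^{-1/2}).$$

By (5), the pair $(d+\varepsilon,\varepsilon)$ is achievable with $\varepsilon=F(d+1,d+1)$. By Theorem 4(b), any $\varepsilon$ that works for all classes satisfies $\varepsilon+\min\{1,\varepsilon\}\ge F(d,d)$. Table II evaluates both bounds.

**Table II.** The common overhead $\varepsilon$, rounded outwards.

| $d$ | Switching | Betting with SOA | Lower bound |
|---|---|---|---|
| 9 | 9 | 1.77 | 0.83 |
| 99 | 99 | 5.64 | 4.60 |
| 999 | 999 | 17.84 | 16.83 |

One may also take $r=K=\mathrm{RL}(\mathcal H)$ in (5). Every finite class then has a learner within $\sqrt{\mathrm{RL}(\mathcal H)/\pi}+O(1)$ of both $\mathrm{RL}(\mathcal H)$ and $R_T$.

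## V. Conclusion and Future work

A nearly minimax learner must keep up with a fixed mixture of hypotheses during the early rounds. The price of a mistake bound is set by how much that mixture can lose on realizable sequences. This gives a negative binomial frontier for the Littlestone dimension. For $n$ hypotheses, the price becomes polynomially small at any fixed multiple of $\log_2n$ above one half.

Two questions remain. Theorem 4 leaves an additive gap of at most $3/2$ when $M>d$. Also, Theorem 3 is explicit only when the reference predictor is known. Finding that predictor for thresholds, the class simulated in [1], would give their frontier.

## Appendix A: Proof of Theorem 6

Put $\mu=\min\{\sqrt D,\sqrt{T/D}\}\ge1$, and note that $R_T/T\le1/\mu$.

*Lower bound.* Use the tree of all words of length $\lfloor D\rfloor$. Let $s$ be a node at depth $\ell=\lfloor\mu^2/128\rfloor$. Continuing from $s$ with fair labels keeps the sequence realizable, so the mistake bound forces $L_A(s)\le\ell/2+1+\varepsilon$.

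In this tree each expert errs on at most one label $0$, so $L_b(s)\le\|s\|+1$. Together with Lemma 2, this gives
$$L_A(s)\le\min\{\ell/2,\|s\|\}+1+\varepsilon+\ell/\mu.$$
Average over $s$, using (1) and Khintchine's inequality $\mathbb E|2Y_\ell-\ell|\ge\sqrt{\ell/2}$ [18]. We obtain
$$1+\varepsilon\ge\sqrt{\ell/32}-\ell/\mu\ge\sqrt{\ell/128}.$$
Since also $\varepsilon\ge0$, we have $1+\varepsilon=\Omega(\mu)$.

*Upper bound.* Equations (9) and (11) with $K=D/2$ give $\varepsilon=O(\sqrt D)$. It remains to prove $\varepsilon=O(\sqrt{T/D})$ for $n\ge8$.

Apply Lemma 1 with $f(0)=\min\{D/2,R_T\}+\varepsilon$, and $f(k)=k+R_T+\varepsilon$ for $k\ge1$. We have
$$|s|/2-f(L^*(s))\le-\varepsilon+\tfrac12(|s|-D)^+\mathbf 1\{s\text{ realizable}\}+(|s|/2-L^*(s)-R_T)^+.$$
By (2), the middle term has mean at most $1/2$. The last term is a submartingale, so we may bound its mean on a complete tree of depth $T$. There, each expert's number of correct predictions is distributed as $Y_T$. For every real $\omega$, the mean is thus at most
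$$(\omega-T/2-R_T)^++n\,\mathbb E(Y_T-\omega)^+. \tag{13}$$
Independent uniform points show that $T/2+R_T\ge\mathbb EY^*$, where $Y^*$ is the maximum of $n$ independent copies of $Y_T$.

Binomial tails are log-concave, so $i\mapsto-\ln\Pr(Y_T\ge i)$ is convex and increasing on $\{0,\dots,T\}$. Let $\varphi$ be the inverse of its linear interpolation, extended by the constant $T$. Then $\varphi$ is concave and nondecreasing. If $\xi$ is a standard exponential variable, $\lfloor\varphi(\xi)\rfloor$ is distributed as $Y_T$.

Hoeffding's inequality gives $\varphi(u)\le T/2+\sqrt{Tu/2}$, and Jensen's inequality gives $\varphi(1)\ge T/2$. Put $u_0=\ln n\ge2$, $\omega=\varphi(u_0)$ and $\lambda=\sqrt{2T/u_0}$. The chord of $\varphi$ over $[1,u_0]$ has slope at most $\lambda$. By concavity,
$$|\varphi(u)-\omega|\le\lambda|u-u_0|\qquad(u\ge1).$$
The second term of (13) is therefore at most $n\lambda e^{-u_0}=\lambda$.

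For the first term, let $\xi^*$ be the maximum of independent standard exponentials $\xi_1,\dots,\xi_n$. Then
$$\omega-\varphi(\xi^*)\le\lambda(u_0-\xi^*)^++(\varphi(1)-\varphi(\xi_1))^+\mathbf 1\{\xi_2,\dots,\xi_n<1\}.$$
Since $\Pr(\xi^*\le u_0-v)\le\exp(-e^v)\le e^{-v}$, the first summand has mean at most $\lambda$. The second has mean at most $2\sqrt T(1-1/e)^{n-1}=O(\lambda)$. Rounding down costs at most $1$, so $\omega-\mathbb EY^*=O(\lambda+1)$.

Hence (13) is $O(\sqrt{T/D})$, and Lemma 1 applies with $\varepsilon$ of this order. ∎
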